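# Compatibility without Early Stopping: a Logarithmic Barrier and a Characterization for Fixed Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Teng, Yuan and Yao call a distribution and an algorithm compatible if part of the training trajectory is consistent. We ask when this part extends all the way to interpolation, for features that do not change with the sample size, and at what cost.

We first prove a barrier for every fixed feature map and every input distribution. If gradient descent is trained below the noise level, its expected excess risks $R_n$ satisfy $\sum_n R_n/n=\infty$. Benign overfitting with fixed features therefore never achieves the rate $(\log n)^{-1-\epsilon}$, and the barrier is sharp at every iterated logarithm.

We then characterize the kernels of generalized Sobolev type on $\mathbb R^d$ that need no early stopping: they are exactly those with a slowly varying spectral tail. This gives a closed-form kernel whose interpolator is consistent in every fixed dimension, answering a question of Haas et al. Finally, one continuous kernel works along the whole trajectory for all input densities and all input distributions of positive local dimension, while no continuous kernel works for all non-atomic distributions.

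## 1 Introduction

An overparameterized model trained on noisy labels usually fits the signal first and the noise much later. Xu et al. [1] describe this through the *compatibility region*, the set of times at which the iterates are consistent. For linear regression with independent subgaussian coordinates and step size $\lambda$, they obtain the region $(\omega(1/\lambda),o(n/\lambda))$ under mild spectral conditions. Under the benign overfitting conditions of Bartlett et al. [2], their region extends to $t=\infty$.

An unbounded region is attractive, because no stopping time has to be chosen. However, kernels and infinitely wide networks do not have independent coordinates, and interpolation with Sobolev kernels is inconsistent in fixed dimension [4, 5, 7]. Haas et al. [7] restore consistency, at nearly optimal rates, by changing the kernel with $n$. This moves the tuning from the stopping time into the model. They ask whether a single explicit kernel can be consistent [7, Remark G.4]. We study the following question:

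*When can gradient descent on a fixed model do without early stopping, and what does this cost?*

Our contributions are as follows.

- **The cost.** No fixed feature map can fit a constant fraction of the noise and also have a power-law learning curve (Theorem 4.1). We assume nothing about the spectrum, the eigenfunctions or the dependence between coordinates.
- **The kernels.** For translation-invariant kernels of generalized Sobolev type, we give a necessary and sufficient condition for an unbounded compatibility region (Theorem 4.2). It is the same for every bounded input density, and a closed-form kernel satisfies it (Corollary 4.1).
- **The distributions.** One kernel serves all input distributions with a prescribed modulus of non-atomicity. No continuous interpolating kernel serves all non-atomic distributions (Theorem 4.3).

## 2 Related Works

**Early Stopping** is a classical regularizer for least squares [14], and its comparison with ridge regression through spectral filters is standard [15]. Wu et al. [16] and Kim et al. [17] give instance-wise risk bounds for gradient descent that sharpen those of [1]. These analyses follow the independent-coordinate model of [2].

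**Benign Overfitting** was characterized in that model by Bartlett et al. [2], with extensions in [3]. Their fixed-covariance examples converge logarithmically. Mallinar et al. [10] use a Gaussian universality heuristic to predict that similar spectra are benign for kernels. Barzilai and Shamir [9] prove spectral bounds under conditions on the eigenfunctions, which hold for example on the uniform sphere. Their bounds also apply to slowly decaying spectra, so we do not claim the mere existence of a benign kernel–distribution pair as new. Our results need no information about eigenfunctions and hold uniformly in time.

**Interpolation in Fixed Dimension** is inconsistent for Laplace and Sobolev kernels [4, 5, 7], and for a class of periodic kernels [6]. Some of these results also allow adaptive bandwidths. The closest predecessor of Theorem 4.1 is the lower bound $n^{-\epsilon}$ of Li, Zhang and Lin [8], which assumes polynomial eigenvalue decay and an embedding condition. On the positive side, the Hilbert kernel estimate is consistent for all densities [11], with a logarithmic rate [12]. Singular kernels with tuned bandwidths are rate optimal [13]. Both are Nadaraya–Watson estimators rather than limits of gradient descent.

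**Techniques.** Our area identity is related to recursions for Gaussian process learning curves [18] and resembles the area theorems of coding theory [19]. The idea that the spiky part of a kernel acts as a ridge penalty comes from [2, 3, 7]. Fourier lower bounds on Gram matrices are classical in scattered data approximation [20].

## 3 Preliminaries

### 3.1 Notations

**Data Distribution.** The pairs $(x_i,y_i)_{i\le n}$ are i.i.d. from $\mathcal D$, with input marginal $\mu$. Write $f^*(x)=\mathbb E[y\mid x]$, $\varepsilon=y-f^*(x)$ and $Y=(y_i)_{i\le n}$.

A measurable feature map $\Phi$ takes values in a separable Hilbert space. Its kernel is $k(x,x')=\langle\Phi(x),\Phi(x')\rangle$, with reproducing kernel Hilbert space $\mathcal H$. Let $K=(k(x_i,x_j))_{i,j\le n}$ and $\mathbf k_x=(k(x,x_i))_{i\le n}$.

**Algorithm.** Gradient descent starts at $\theta_0=0$ and iterates
$$\theta_{t+1}=\theta_t-\frac\lambda n\sum_{i=1}^n\big(\langle\theta_t,\Phi(x_i)\rangle-y_i\big)\Phi(x_i).$$
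The predictor $f_t=\langle\theta_t,\Phi(\cdot)\rangle$ is linear in the labels:
$$f_t(x)=w_t(x)^\top Y,\qquad w_t(x)=K^\dagger F_t\mathbf k_x,\qquad F_t=I-(I-\lambda K/n)^t.$$
For $t=\infty$, $F_t$ is the projection onto the range of $K$. When $K$ is invertible, $f_\infty$ is the min-norm interpolator.

**Loss and Excess Risk.** The training error is $\hat L(f)=\frac1n\sum_i(f(x_i)-y_i)^2$. We use two excess risks,
$$R_2(f)=\int(f-f^*)^2\,d\mu,\qquad R(f)=\int\min\{1,(f-f^*)^2\}\,d\mu.$$
Lower bounds on $R$ also hold for $R_2$. If $|f^*|\le B$, then $R(f)\to0$ implies that $f$ clipped to $[-B,B]$ has $R_2\to0$.

**Assumption 1 (Fixed problem).** $\mathcal D$, $\Phi$ and $\lambda$ do not depend on $n$. Moreover, $\mathbb Ey^2<\infty$, $\|\Phi\|\le1$ and $0<\lambda\le1$.

**Assumption 2 (Noisy labels).** Almost surely, $\mathbb E[\varepsilon^2\mid x]\ge\sigma^2>0$ and $\mathbb E[\varepsilon^4\mid x]\le C$.

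Assumption 1 is in force throughout. Assumption 2 is used only where stated. Constants $c,C$ may depend on the fixed problem but not on $n$.

### 3.2 Definitions of Compatibility

We consider the unbounded case of the compatibility regions of [1].

**Definition 3.1 (Full compatibility).** A kernel is *fully compatible* with $\mathcal D$ if, for every sequence $\tau_n\to\infty$,
$$\sup_{\tau_n\le t\le\infty}R(f_t)\overset{P}{\to}0.$$

Under full compatibility, every stopping rule that runs for at least $\tau_n$ steps is consistent. The rule may depend on the data, or never stop.

## 4 Analysis of Gradient Descent with Fixed Features

### 4.1 A Logarithmic Barrier

**Theorem 4.1.** Let Assumption 2 hold. Let $t_n\in\mathbb N\cup\{\infty\}$ be deterministic times such that $\mathbb E\hat L(f_{t_n})\le(1-a)\sigma^2$ for some $a>0$ and all large $n$. Then
$$\sum_{n\ge1}\frac{\mathbb E R(f_{t_n})}{n}=\infty .$$
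In particular, $\limsup_n(\log n)^{1+\epsilon}\,\mathbb ER(f_{t_n})=\infty$ for every $\epsilon>0$. If $t_n\equiv\infty$, the bound on $\|\Phi\|$ can be replaced by $\mathbb E\|\Phi(x)\|^2<\infty$.

The theorem covers every fixed noisy distribution in the setting of [1, 2]. It also covers the tangent kernel of any fixed infinite-width architecture, on any input distribution for which the features satisfy our assumptions. The divergence criterion is sharp.

**Example 4.1.** Let $\log_m$ be the $m$-fold iterated logarithm, and put $\epsilon_n=1/(\log n\cdot\log_2n\cdots\log_mn)$. Take a well-specified Gaussian model whose eigenvalues satisfy $\sum_{i>j}\lambda_i=1/\log_m(j+j_0)$, for a large constant $j_0$.

Theorem 4 of [2] provides constants $b,c$ with the following property. Let $k_0=\min\{j:\sum_{i>j}\lambda_i\ge bn\lambda_{j+1}\}$. If $k_0<n/c$ and $\log(1/\delta)<n/c$, then with probability $1-\delta$,
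$$R_2(f_\infty)\lesssim\log\frac e\delta\left(\frac1{\sqrt n}+\frac{k_0}n+\frac{n\sum_{i>k_0}\lambda_i^2}{(\sum_{i>k_0}\lambda_i)^2}\right).$$
Here $\lambda_j\asymp\epsilon_j/(j\log_mj)$ and $k_0\asymp n\epsilon_n$, so the last two terms have order $\epsilon_n$. Integrating over $\delta$ gives $\mathbb ER(f_\infty)=O(\epsilon_n)$. By Theorem 4.1, no fixed noisy problem is interpolated at the rate $\epsilon_n/(\log_mn)^{\epsilon}$.

**Comparison with Early Stopping.** Suppose $f^*\in\mathcal H$ and Assumption 2 holds. The bias bound (5) below and $\|w_t(x)\|^2\le\lambda t/n$ give $\mathbb ER_2(f_t)=O(n^{-1/2})$ at $t=\lceil\sqrt n/\lambda\rceil$. Xu et al. [1] separate early stopping from interpolation for particular spectra. Theorem 4.1 gives a polynomial-versus-logarithmic separation on *every* such problem whose training data can be interpolated.

### 4.2 Kernels That Need No Early Stopping

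**Assumption 3 (Generalized Sobolev kernel).** The kernel is $k(x,x')=\int_{\mathbb R^d}e^{i\xi\cdot(x-x')}S(\xi)\,d\xi$, where $S$ is an even probability density with $S(\xi)\asymp s(|\xi|)$. The function $s:(0,\infty)\to(0,\infty)$ is nonincreasing, and $s(2u)\ge c\,s(u)$ for $u\ge1$.

This class contains the Matérn kernels and all scale mixtures of Laplace kernels. Define the spectral tail
$$T(u)=\int_{|\xi|>u}S(\xi)\,d\xi.$$

**Theorem 4.2.** Let Assumption 3 hold, and let $\mathcal D$ be any distribution with a bounded input density.

1. If $T(2u)/T(u)\to1$ as $u\to\infty$, then $k$ is fully compatible with $\mathcal D$.
2. Otherwise, $\limsup_n\mathbb ER(f_\infty)>0$ whenever Assumption 2 holds.

Thus consistency of the last iterate on *one* such noisy distribution implies consistency of the whole trajectory on *all* of them. The density may vanish or have unbounded support, and $f^*$ may be any function in $L^2(\mu)$.

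**Corollary 4.1.** In every dimension, the continuous kernel
$$k(x,x')=1-\frac1{1+\log(1+1/|x-x'|)},\qquad k(x,x)=1,\tag{1}$$
is positive definite and fully compatible with every distribution that has a bounded input density. If $\mu$ is supported on $[0,1]^d$ with density bounded above and away from zero, then also $\mathbb ER_2(f_\infty)\to0$.

The last statement concerns the unclipped interpolator and answers the question of [7].

### 4.3 One Kernel for Many Distributions

We next allow unbounded densities and singular distributions. Let $B(x,r)$ denote the ball in the maximum norm.

**Theorem 4.3.**

1. Let $\psi:(0,\infty)\to(0,\infty)$ be nondecreasing with $\psi(0+)=0$. There is a continuous, translation-invariant, strictly positive definite kernel on $\mathbb R^d$ that is fully compatible with every $\mathcal D$ satisfying
$$\limsup_{r\to0}\frac{\mu(B(x,r))}{\psi(r)}<\infty\qquad\text{for }\mu\text{-almost every }x.\tag{2}$$
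2. For every continuous, strictly positive definite kernel on $[0,1]^d$, there is a non-atomic $\mu$ such that $\limsup_n\mathbb ER(f_\infty)>0$ for all labels satisfying Assumption 2. The set of such $\mu$ contains a dense $G_\delta$ in the weak topology.

**Example 4.2.** Take $\psi(r)=1/\log(e+1/r)$. Condition (2) holds for every density, by Lebesgue's differentiation theorem. It holds more generally whenever the lower local dimension is positive almost everywhere, as for densities on submanifolds and for the Cantor distribution.

## 5 Proof Sketch and Techniques

### 5.1 An Area Identity

For $\kappa>0$, define the ridge weights and the normalized effective dimension by
$$w^\kappa(x)=(K+\kappa I)^{-1}\mathbf k_x,\qquad \phi_n(\kappa)=\frac1n\,\mathbb E\operatorname{Tr}\big[K(K+\kappa I)^{-1}\big].$$
Let $x_0\sim\mu$ be an independent input. Let $K_+$ be the Gram matrix of $x_0,\dots,x_n$, and put $Q=(K_++\kappa I)^{-1}$.

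**Lemma 5.1 (Area identity).** If $\mathbb E\|\Phi(x)\|^2<\infty$, then $\phi_n(\kappa)\to0$ as $n\to\infty$, and
$$\phi_n(\kappa)-\phi_{n+1}(\kappa)=\frac1n\,\mathbb E\big[\kappa Q_{00}\|w^\kappa(x_0)\|^2\big]\le\frac1n\,\mathbb E\min\{1,\|w^\kappa(x_0)\|^2\}.$$

The quantity $\phi_n$ measures the fraction of the noise that is fitted. At a fixed $\kappa$ it must eventually vanish, and every decrease appears as prediction variance. A schedule that keeps overfitting pays this cost again at smaller and smaller $\kappa$. This gives Theorem 4.1, and also the negative part of Theorem 4.3.

### 5.2 A Time-Uniform Criterion

Put $\rho(f)=\int\min\{1,|f|\}\,d\mu$, and let $\rho_n$ be its empirical version. Both are subadditive, and $R(f)\le\rho(f-f^*)$. When $K$ is invertible, write $\mathcal Iv(x)=\mathbf k_x^\top K^{-1}v$, so that $f_t=\mathcal IF_tY$.

**Theorem 5.1.** Suppose that $\mathcal H$ is dense in $L^2(\mu)$ and that $K$ is almost surely invertible. For each large $n$, suppose we are given:

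- a deterministic number $\kappa_n>0$, feature map $\Phi_n$, set of inputs $\mathcal C_n$, and subspace $U_n$ of the feature space of $\Phi_n$;
- a matrix $M\succeq I$ that is a spectral function of $K$, and a linear map $\vartheta$ from $\mathbb R^n$ to that feature space, depending only on the inputs.

Write $\|v\|_M^2=v^\top Mv/n$, $f^v=\langle\vartheta(v),\Phi_n\rangle$ and $\Psi_n=1_{\mathcal C_n}P_{U_n^\perp}\Phi_n$. Assume the following.

**(C1)** We have $\mu(\mathcal C_n)\to1$ and $\dim U_n=o(n)$, with
$$\mathbb E\|\Psi_n(x)\|^2=O(\kappa_n),\qquad \|\mathbb E\,\Psi_n(x)\otimes\Psi_n(x)\|=o(\kappa_n/n).$$

**(C2)** Uniformly in $v\in\mathbb R^n$,
$$\kappa_n\|\vartheta(v)\|^2\le Cn\|v\|_M^2,\qquad \rho(\mathcal Iv-f^v)=o_P(1),\qquad \rho_n(f^v)\le C\|v\|_M+o_P(1).$$

**(C3)** We have $M\preceq\operatorname{diag}(m_1,\dots,m_n)$, where the $m_i$ depend only on the inputs and $\mathbb E[m_i^2\mid x_i]\le C$.

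Then $k$ is fully compatible with $\mathcal D$.

The conditions imply that only $o(n)$ directions of the label vector affect test predictions. Monotonicity of $F_t$ then keeps the noise in these directions small at all times simultaneously.

For Theorem 4.2 we take $M=I+\kappa_nK^{-1}$. This choice fails for Theorem 4.3, where a few inputs may be arbitrarily close and $K^{-1}$ arbitrarily large. There we prove a deterministic inequality (Lemma A.5) that controls the coarse part of the interpolator for *every* configuration of inputs.

## 6 Conclusion

With a fixed model, gradient descent can be consistent on a very large class of distributions without any stopping rule. Slow variation identifies the generalized Sobolev kernels for which this happens. Polynomial rates on noisy labels, however, require either regularization or features that change with the sample size.

The results have some limits. The time-uniform guarantees use the truncated risk. The lower bounds hold along subsequences of sample sizes. The characterization excludes kernels with superpolynomial spectral decay, although the barrier applies to them. Whether a similar barrier holds for networks that learn their features remains open.

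# Supplementary Materials

## A Proofs for the Main Results

### A.1 Preliminaries

**Lemma A.1.** Under Assumption 2, there is $c_0>0$ such that $\mathbb ER(f_t)\ge c_0\,\mathbb E\min\{1,\|w_t(x_0)\|^2\}$ for all $n$ and $t$.

*Proof.* Condition on the inputs. Then $Z=f_t(x_0)-f^*(x_0)=b+\sum_iw_i\varepsilon_i$, with independent centered $\varepsilon_i$. Hence $\mathbb EZ^2\ge b^2+\sigma^2\|w\|^2$ and $\mathbb EZ^4\le C(b^2+\|w\|^2)^2$. The Paley–Zygmund inequality gives $\Pr(Z^2\ge\sigma^2\|w\|^2/2)\ge c$. ∎

We record three standard estimates. First, for any subspace $U$, the eigenvalues of $K$ after the first $\dim U$ sum to at most $\sum_i\operatorname{dist}(\Phi(x_i),U)^2$. Therefore
$$\operatorname{Tr}[K(K+\kappa I)^{-1}]\le\dim U+\frac1\kappa\sum_i\operatorname{dist}(\Phi(x_i),U)^2.\tag{3}$$

Second, $\frac{tz}{1+tz}\le1-(1-z)^t\le\frac{2tz}{1+tz}$ for $z\in[0,1]$. With $\kappa=n/(\lambda t)$, diagonalizing $K$ gives
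$$F_t\preceq2K(K+\kappa I)^{\dagger},\qquad \|w_t(x)\|\ge\|w^{\kappa'}(x)\|\quad\text{for all }\kappa'>\kappa.\tag{4}$$
Here we use that $\mathbf k_x$ lies in the range of $K$. Both statements also hold for $t=\infty$ and $\kappa=0$, without any bound on the features.

Third, let $\Sigma=\mathbb E\,\Phi(x)\otimes\Phi(x)$, with empirical version $\hat\Sigma$. On the labels $h(X)=(h(x_i))_i$ of a function $h=\langle\theta,\Phi\rangle$, the parameter error is $-(I-\lambda\hat\Sigma)^t\theta$. Splitting $\Sigma=(\Sigma-\hat\Sigma)+\hat\Sigma$, as in [1], gives
$$\|w_t(\cdot)^\top h(X)-h\|_{L^2(\mu)}^2\le\|h\|_{\mathcal H}^2\Big(\|\Sigma-\hat\Sigma\|+\frac1{2\lambda t}\Big).\tag{5}$$
The Hilbert–Schmidt norm shows that $\mathbb E\|\Sigma-\hat\Sigma\|\le n^{-1/2}$.

### A.2 Proof for the Logarithmic Barrier

*Proof of Lemma 5.1.* Write $w=w^\kappa(x_0)$. By block inversion, row $0$ of $Q$ is $Q_{00}(1,-w^\top)$, and its lower right block is
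$$(K+\kappa I)^{-1}+Q_{00}ww^\top.$$
By exchangeability, $\kappa\,\mathbb EQ_{ii}=1-\phi_{n+1}(\kappa)$ for every $i$. Taking the expected trace of the block gives
$$n(1-\phi_{n+1})=n(1-\phi_n)+\mathbb E[\kappa Q_{00}\|w\|^2],$$
which is the identity.

The $(0,0)$ entry of $Q^2\preceq Q/\kappa$ reads $\kappa Q_{00}(1+\|w\|^2)\le1$. This gives the inequality.

Finally, (3) yields $\limsup_n\phi_n(\kappa)\le\mathbb E\operatorname{dist}(\Phi(x),U)^2/\kappa$ for every finite-dimensional $U$. By separability and dominated convergence, this bound can be made arbitrarily small. ∎

*Proof of Theorem 4.1.* Put $\kappa_n=n/(\lambda t_n)$, and extend $\phi_n$ continuously to $\kappa\in[0,\infty]$. By Assumption 2 and (4),
$$\mathbb E\hat L(f_{t_n})\ge\frac{\sigma^2}n\,\mathbb E\operatorname{Tr}[(I-F_{t_n})^2]\ge\sigma^2\big(1-4\phi_n(\kappa_n)\big).$$
Thus $\phi_n(\kappa_n)\ge a/4$ for all $n$ beyond some $n_0$.

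Fix $n\ge n_0$. The function $\phi_n$ is continuous and nonincreasing, and it vanishes at infinity. We can therefore choose $\kappa>0$ with $\phi_n(\kappa)=a/8$. For every $m\ge n$, Lemma 5.1 gives
$$\phi_m(\kappa)\le a/8<\phi_m(\kappa_m),$$
so $\kappa>\kappa_m$. Combining Lemma A.1, (4) and Lemma 5.1, we obtain
$$\sum_{m\ge n}\frac{\mathbb ER(f_{t_m})}m\ge c_0\sum_{m\ge n}\big(\phi_m(\kappa)-\phi_{m+1}(\kappa)\big)=\frac{c_0a}8.$$
Every tail of the series has this same lower bound, so the series diverges. ∎

### A.3 Proof for the Time-Uniform Criterion

*Proof of Theorem 5.1.* Write $D=\dim U_n$.

**Reducing to $o(n)$ label directions.** Define
$$Hv=1_{\mathcal C_n}\langle\vartheta(v),P_{U_n}\Phi_n\rangle,\qquad Gv=\langle\vartheta(v),\Psi_n\rangle,$$
so that $1_{\mathcal C_n}f^v=Hv+Gv$. By (C1) and (C2), $\|Gv\|_{L^2(\mu)}\le o(1)\|v\|_M$.

Symmetrization and contraction [21] give
$$\mathbb E\sup_{\|\theta\|\le1}\Big(\frac1n\sum_i|\langle\theta,\Psi_n(x_i)\rangle|-\mathbb E|\langle\theta,\Psi_n(x)\rangle|\Big)\le C\sqrt{\kappa_n/n}.$$
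Hence $\rho_n(Gv)\le O_P(1)\|v\|_M$ uniformly in $v$. By (C2), it follows that $\rho_n(Hv)\le O_P(1)\|v\|_M+o_P(1)$.

All functions $Hv$ lie in a deterministic space of dimension at most $D$. The sets $\{|h|>a\}$, for $h$ in this space and $a>0$, have VC dimension $O(D+1)$. Their empirical measures therefore converge uniformly, with expected error $O(\sqrt{(D+1)/n})$ [21]. Integrating over $a\in(0,1)$ shows that $\rho(Hv)\le\rho_n(Hv)+o_P(1)$ uniformly.

Let $\Pi$ project onto the orthogonal complement of $\ker H$, for the inner product defining $\|\cdot\|_M$. It depends only on the inputs, has rank at most $D$, and satisfies $H=H\Pi$. Applying the preceding bound to $\Pi v$ yields, uniformly in $v$,
$$\rho(\mathcal Iv)\le Z_n\|\Pi v\|_M+o_P(1)(1+\|v\|_M),\qquad Z_n=O_P(1).\tag{6}$$

**Controlling the noise at all times.** Let $\zeta\in\mathbb R^n$ have entries that are independent, centered and bounded by a constant $B$, conditionally on the inputs. We claim that
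$$\sup_t\|\Pi F_t\zeta\|_M=o_P(1).\tag{7}$$
By (C3), $\beta^2:=\operatorname{Tr}(M^2)/n=O_P(1)$.

Order an eigenbasis of $K$ by decreasing eigenvalue. Divide it into $q\le n$ consecutive blocks of size at most $2n/q$, with orthogonal projections $E_1,\dots,E_q$. The eigenvalues of $F_t$ are nonincreasing in this order and lie in $[0,1]$. Thus $F_t$ is a convex combination of projections onto initial segments, including the empty segment.

Each initial segment consists of whole blocks and part of one more. Since $M$ is diagonal in this basis,
$$\sup_t\|\Pi F_t\zeta\|_M\le\sum_b\|\Pi E_b\zeta\|_M+\max_b\|E_b\zeta\|_M.$$

The matrix $\tilde\Pi=M^{1/2}\Pi M^{-1/2}$ is an ordinary orthogonal projection of rank at most $D$. Conditionally on the inputs,
$$\mathbb E\|\Pi E_b\zeta\|_M^2\le\frac{B^2}n\operatorname{Tr}(\tilde\Pi M)\le B^2\beta\sqrt{D/n}.$$
Also, $\mathbb E(\zeta^\top A\zeta)^2\le3B^4(\operatorname{Tr}A)^2$ for $A\succeq0$. By Cauchy–Schwarz,
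$$\sum_b\mathbb E\|E_b\zeta\|_M^4\le3B^4\sum_b\Big(\frac{\operatorname{Tr}(ME_b)}n\Big)^2\le\frac{6B^4\beta^2}q.$$
The supremum is therefore $O_P(q(D/n)^{1/4}+q^{-1/4})$. Letting $q\to\infty$ slowly proves (7).

**Combining the bounds.** Fix $\eta>0$. Choose $h\in\mathcal H$ with $\|h-f^*\|_{L^2(\mu)}\le\eta$. By truncating and conditionally recentering the noise, write
$$y=h(x)+\zeta+u,\tag{8}$$
where $\zeta$ is bounded, $\mathbb E[\zeta\mid x]=0$ and $\mathbb Eu^2\le4\eta^2$. We use the same letters for the sample vectors.

Condition (C3) gives $\mathbb E\|u\|_M^2\le C\eta^2$ and $\|\zeta\|_M=O_P(1)$. Both $F_t$ and $\Pi$ are contractions for $\|\cdot\|_M$. Equations (5), (6) and (7) now imply
$$\sup_{t\ge\tau_n}\rho(f_t-f^*)\le\eta+Z_n\|u\|_M+o_P(1).$$
The tight sequence $Z_n$ does not depend on $\eta$. Letting $n\to\infty$ and then $\eta\to0$ completes the proof. ∎

### A.4 Proof for the Characterization

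In this section, Assumption 3 holds and $\mu$ has a bounded density. With the convention $f(x)=\int e^{i\xi\cdot x}\hat f(\xi)\,d\xi$, we have $\|f\|_{\mathcal H}^2=\int|\hat f|^2/S$.

The assumption on $s$ gives an exponent $p$ such that
$$s(v)\ge c(u/v)^ps(u)\quad(v\ge u\ge1),\qquad T(u)-T(2u)\asymp u^ds(u)\quad(u\ge1).\tag{9}$$
In particular, $C_c^\infty\subset\mathcal H$, so $\mathcal H$ is dense in $L^2(\mu)$. Moreover, $T(2u)/T(u)\to1$ is equivalent to $u^ds(u)=o(T(u))$.

**Lemma A.2.** Let $L,u\ge1$ and $\mathcal C=[-L,L]^d$. There is a subspace $U\subset\mathcal H$ of dimension at most $C(Lu)^d$ such that every $f\perp U$ satisfies
$$\sup_{\mathcal C}f^2\le CT(u)\|f\|_{\mathcal H}^2,\qquad \int_{\mathcal C}f^2\,d\mu\le Cs(u)\|f\|_{\mathcal H}^2.$$
The constants do not depend on $L$ or $u$.

*Proof.* Put $m=\lceil e^2\sqrt dLu\rceil$. Define $U^\perp$ by requiring all moments of $\hat f\,1_{|\xi|\le u}$ of degree less than $m$ to vanish. Taylor's formula bounds the low-frequency part of $f$ on $\mathcal C$ by
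$$\frac{(\sqrt dLu)^m}{m!}\int|\hat f|\le e^{-u}\|f\|_{\mathcal H}.$$
The high-frequency part is at most $\sqrt{T(u)}\|f\|_{\mathcal H}$ pointwise, by Cauchy–Schwarz. Its squared $L^2(\mu)$ norm is at most $Cs(u)\|f\|_{\mathcal H}^2$, by Plancherel and the density bound. Finally, (9) gives $e^{-2u}\le C\min\{s(u),T(u)\}$. ∎

**Lemma A.3.** For distinct inputs, put $\delta_i=\min\{1,\min_{j\ne i}|x_i-x_j|\}$. Then $K\succeq c\operatorname{diag}(T(1/\delta_i))$.

*Proof.* Choose a smooth function $b$ supported in the Euclidean ball of radius $1/2$, with $\int b=0$ and $\int b^2=1$. Define
$$k_u(x,x')=u^d\int b(u(z-x))\,b(u(z-x'))\,dz.$$
The spectral density of the kernel $\int_1^\infty k_u\,s(u)u^{d-1}du$ is
$$C\int_1^\infty|\hat b(\xi/u)|^2s(u)\,\frac{du}u\le Cs(|\xi|).$$
For $u\ge|\xi|$, this bound uses $|\hat b(z)|^2\le C|z|^2$ and monotonicity of $s$. For $u<|\xi|$, it uses $|\hat b(z)|^2\le C|z|^{-p-1}$ and (9).

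Consequently, $K\succeq c\int_1^\infty K_u\,s(u)u^{d-1}du$, where $K_u$ is the Gram matrix of $k_u$. If $u\ge1/\delta_i$, row $i$ of $K_u$ is the $i$-th unit vector. Thus $K_u\succeq\operatorname{diag}(1\{u\ge1/\delta_i\})$, and integration proves the claim. ∎

*Proof of Theorem 4.2, part 1.* Put $\kappa_n=T(n^{1/d})$. For fixed $\eta>0$ and $u=\eta n^{1/d}$, slow variation gives $T(u)/\kappa_n\to1$ and $ns(u)/\kappa_n\to0$. Both limits remain valid for some sequence $\eta_n\to0$ with $u_n=\eta_nn^{1/d}\to\infty$.

Take $\Phi_n(x)=k(x,\cdot)$. Lemma A.2, applied with $u_n$ and $L_n=\eta_n^{-1/2}$, gives (C1).

Next take $\vartheta(v)=\mathcal Iv$ and $M=I+\kappa_nK^{-1}$. Since $\|\mathcal Iv\|_{\mathcal H}^2=v^\top K^{-1}v$, condition (C2) is immediate.

Slow variation implies $T(a)\le C(b/a)^{d/4}T(b)$ for $b\ge a\ge1$. By Lemma A.3, we may therefore take
$$m_i=C\big(1+(n\delta_i^d)^{-1/4}\big).$$
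The density bound gives $\Pr(n\delta_i^d\le z\mid x_i)\le Cz$ for $z<1$. Hence $\mathbb E[m_i^2\mid x_i]\le C$, which is (C3). Theorem 5.1 applies. ∎

*Proof of Theorem 4.2, part 2.* By (9), there is a sequence $u\to\infty$ along which $T(u)\le Cu^ds(u)$. Fix a cube $\mathcal C$ with $\mu(\mathcal C)\ge0.99$. Fix also $\chi\in C_c^\infty$ with $0\le\chi\le1$ and $\chi=1$ on $\mathcal C$. Set
$$n+1=\lceil Au^d\rceil,\qquad \kappa=\eta(n+1)s(u),\qquad w=w^\kappa(x_0).$$
We will choose $\eta$ small and then $A$ large. The constants below depend on neither.

Apply (3) to the subspace of Lemma A.2, enlarged by the features of the inputs outside $\mathcal C$. This gives
$$\mathbb E[1-\kappa Q_{00}]=\phi_{n+1}(\kappa)\le0.01+\frac CA+\frac C{\eta A}.\tag{10}$$

For $f\in\mathcal H$, the vector $\mathbf f=(f(x_i))_{i=0}^n$ satisfies $\|Q\mathbf f\|^2\le\|f\|_{\mathcal H}^2/(4\kappa)$. By exchangeability,
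$$\mathbb E\Big[(\kappa Q_{00})^2\Big|f(x_0)-\sum_{i\ge1}w_if(x_i)\Big|^2\Big]\le\frac{\eta s(u)}4\|f\|_{\mathcal H}^2.$$

Apply this to the real and imaginary parts of $f_\xi(x)=\chi(x)e^{i\xi\cdot x}$, for $|\xi|\le u$. By (9) and the rapid decay of $\hat\chi$, we have $\|f_\xi\|_{\mathcal H}^2\le C/s(u)$. Multiply the expression inside the absolute value by $e^{-i\xi\cdot x_0}$, and average over $|\xi|\le u$. Writing $G(z)$ for the average of $e^{i\xi\cdot z}$, Jensen's inequality gives
$$\mathbb E\Big[(\kappa Q_{00})^2\Big|\chi(x_0)-\sum_{i\ge1}w_i\chi(x_i)G(x_i-x_0)\Big|^2\Big]\le C\eta.\tag{11}$$
Since $\int G^2=Cu^{-d}$, we also have $\mathbb E\sum_{i\ge1}G(x_i-x_0)^2\le CA$.

Choose $\eta$ so that (11) is at most $1/160$. Then choose $A$ so that (10) is at most $0.02$. By Markov's inequality, the following hold together with probability at least $3/4$:

- $x_0\in\mathcal C$ and $\kappa Q_{00}\ge1/2$;
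- the integrand in (11) is at most $1/16$;
- $\sum_{i\ge1}G(x_i-x_0)^2\le10CA$.

On this event, the sum inside (11) is at least $1/2$. Cauchy–Schwarz then gives $\|w\|^2\ge1/(40CA)$. Equation (4) and Lemma A.1 bound $\mathbb ER(f_\infty)$ away from zero along this sequence of sample sizes. ∎

### A.5 Proof for the Explicit Kernel

*Proof of Corollary 4.1.* Write (1) as $1-g(|x-x'|)$. The function
$$1/g(r)=1+\int_0^1\frac{dz}{r+z}$$
is a Stieltjes function. The reciprocal of a nonzero Stieltjes function is a Bernstein function [22, Theorem 7.3]. Since $g(0+)=0$ and $g(\infty)=1$, there is a probability measure $\pi$ on $(0,\infty)$ such that $1-g(r)=\int e^{-br}\pi(db)$.

Thus $k$ is a mixture of Laplace kernels, with spectral density
$$S(\xi)=c_d\int b\,(b^2+|\xi|^2)^{-(d+1)/2}\,\pi(db).$$
This density satisfies Assumption 3. Moreover,
$$T(u)\asymp\int\min\{1,b/u\}\,d\pi\asymp g(1/u),\qquad T(u)-T(2u)\le C\int\min\{b/u,u/b\}\,d\pi.$$
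For every $A\ge1$, we have $\min\{z,1/z\}\le A^{-1}\min\{1,z\}+C_A(e^{-z}-e^{-2z})$. Therefore
$$1-\frac{T(2u)}{T(u)}\le\frac CA+C_A'\Big(\frac{g(2/u)}{g(1/u)}-1\Big).$$
Letting $u\to\infty$ and then $A\to\infty$ shows that $T$ is slowly varying. Theorem 4.2 gives full compatibility.

Now suppose the density is bounded above and away from zero on the unit cube. Put $Q=K_+^{-1}$ and $W=\operatorname{diag}(Q)^{-1}Q$. Row $0$ of $W$ is $(1,-w^\top)$, where $w=w_\infty(x_0)$.

Let $\delta_-$ and $\delta_+$ be the smallest and largest nearest-neighbor distances among the $n+1$ inputs. The number $1/Q_{ii}$ is the squared distance from $\Phi(x_i)$ to the span of the other features, so it is at most $2g(\delta_+)$. Together with Lemma A.3, this gives
$$\|W\|\le C\,g(\delta_+)/g(\delta_-).$$

Conditionally on any one input, we have $\Pr(\delta_-\le r)\le Cn^2r^d$ and $\Pr(\delta_+>n^{-1/(2d)})\le Cne^{-c\sqrt n}$. The logarithmic form of $g$ and Cauchy–Schwarz now imply $\mathbb E[\|W\|^4\mid x_i]\le C$.

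Use the decomposition (8). By exchangeability,
$$\mathbb E\Big(u_0-\sum_{i\ge1}w_iu_i\Big)^2=\frac{\mathbb E\|W(u_i)_{i=0}^n\|^2}{n+1}\le C\eta^2.$$
So $u$ contributes at most $C\eta^2$ to the expected squared error.

Full compatibility for independent random sign labels, together with Lemma A.1, gives $\|w\|\to0$ in probability. Since $\|w\|\le\|W\|$, it follows that $\mathbb E\|w\|^2\to0$. Thus the contribution of $\zeta$ vanishes. The error on $h$ vanishes by (5). We conclude that $\limsup_n\mathbb ER_2(f_\infty)\le C\eta^2$ for every $\eta>0$. ∎

### A.6 Proof for the Universal Kernel

Choose scales with $r_1=1$, $0<r_{l+1}\le2^{-l}r_l$, and $\psi(r_l)\le l^{-2}$ for $l\ge2$. For $n\ge3$, let
$$J(n)=\max\{l:r_l\ge1/\log n\}.$$
Then $J(n)$ increases to infinity, and $J(n)\le\log n$ for large $n$.

**Lemma A.4.** There is a strictly decreasing sequence $\gamma_l\to0$ such that
$$\gamma_1=1,\qquad \gamma_l/\gamma_{l+1}\le1+1/l,\qquad \gamma_{J(n)}/\gamma_n\to1.$$
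In particular, $\gamma_l\ge1/l$.

*Proof.* Set $N_0=1$ and $N_1=2$. For $i\ge1$, choose $N_{i+1}\ge2N_i$ with $J(N_{i+1})\ge N_i$. Let $\ell$ be piecewise linear with $\ell(0)=0$ and $\ell(N_i)=i+1$.

This function is concave, so $\ell(l)/l$ is nonincreasing. For large $n\in[N_{i+1},N_{i+2}]$, we have $i+1\le\ell(J(n))\le\ell(n)\le i+3$. Take $\gamma_l=1/\ell(l)$. ∎

Define
$$k=\sum_{l\ge1}\nu_lk_l,\qquad \nu_l=\gamma_l-\gamma_{l+1},\qquad k_l(x,x')=\prod_{a=1}^d\Big(1-\frac{|x_a-x_a'|}{r_l}\Big)_+.$$
The $k_l$ are the positive definite random binning kernels of [23]. The series converges uniformly, so $k$ is continuous.

Write $K_l$ for the Gram matrix of $k_l$, and put $K_{\ge l}=\sum_{j\ge l}\nu_jK_j$ and $K_{<l}=K-K_{\ge l}$. For distinct inputs, $K_l=I$ for all large $l$, so $K$ is invertible. The space $\mathcal H$ contains the multilinear interpolants of every compactly supported continuous function on the grids $r_l\mathbb Z^d$. It is therefore dense in $L^2(\mu)$.

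Call an input *isolated* if all the others are at maximum-norm distance at least $r_n$ from it. Let $P$ be the coordinate projection onto the isolated inputs, and put
$$K'=K_{<n}+\gamma_nP\preceq K.$$

**Lemma A.5.** For all $n$ exceeding a constant that depends on $d$, every configuration of $n$ distinct inputs satisfies
$$\gamma_nK'\preceq3K^2.$$

*Proof.* Fix $\alpha$ with $\alpha^\top K'\alpha=1$, and let $m=K^{-1}K'\alpha$. Since $1=\alpha^\top Km\le\|K\alpha\|\|m\|$, it suffices to show that $\|m\|^2\le3/\gamma_n$.

From $K'\preceq K$ we get $m^\top Km\le1$. Define
$$A_l=m^\top K_{\ge l}m/\gamma_l.$$
Then $A_n\le1/\gamma_n$, and $A_l=\|m\|^2$ for large $l$. Moreover,
$$\gamma_lA_l=\nu_l\,m^\top K_lm+\gamma_{l+1}A_{l+1}.\tag{12}$$

Let $\mathcal P_l$ be the partition into connected components of the graph that joins inputs at maximum-norm distance less than $r_l$. Its blocks have diameter at most $nr_l$. Every $K_j$ with $j\ge l$ is block diagonal for this partition.

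**Levels at which a block splits.** The partitions refine as $l$ grows, so fewer than $n$ levels have $\mathcal P_{l+1}\ne\mathcal P_l$. At such a level $l\ge n$, equation (12) gives $A_{l+1}\le(1+1/n)A_l$.

**Levels at which no block splits.** Suppose $l\ge n$ and $\mathcal P_{l+1}=\mathcal P_l$. The blocks then have diameter at most $nr_{l+1}$. Put $\epsilon_l=2dn2^{-l}$.

Let $i\ne i'$ lie in the same block. For $j\le l$, we have $2(1-k_j(x_i,x_{i'}))\le\epsilon_l$, and neither input is isolated. Hence the vector $e_i-e_{i'}$ has quadratic form at most $\epsilon_l$ under both $K'$ and $K_{<l+1}$.

Consider
$$z=K_{\ge l+1}m=K'\alpha-K_{<l+1}m.$$
Since $\alpha^\top K'\alpha=1$ and $m^\top Km\le1$, Cauchy–Schwarz gives $|z_i-z_{i'}|\le2\sqrt{\epsilon_l}$.

For a block $b$, let $m_b$ be the restriction of $m$ to $b$. Put $S_b=\sum_{i\in b}m_i$ and $E_b=m_b^\top K_{\ge l+1}m_b$. Block diagonality and Cauchy–Schwarz give $|z_i|\le\sqrt{\gamma_{l+1}E_b}$ for $i\in b$. Thus
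$$E_b=\sum_{i\in b}m_iz_i\le|S_b|\sqrt{\gamma_{l+1}E_b}+2\sqrt{\epsilon_l}\,\|m_b\|_1.$$
By the arithmetic–geometric mean inequality,
$$E_b\le\gamma_{l+1}S_b^2+4\sqrt{\epsilon_l}\,\|m_b\|_1.$$

Within each block, the entries of $K_l$ differ from $1$ by at most $\epsilon_l$. Therefore $\sum_bS_b^2\le m^\top K_lm+\epsilon_l\|m\|_1^2$. Summing over the blocks gives
$$A_{l+1}\le m^\top K_lm+\eta_l(1+\|m\|^2),\qquad \eta_l=n\epsilon_l+4(l+1)\sqrt{n\epsilon_l}.$$
By (12), $A_l$ is a convex combination of $m^\top K_lm$ and $A_{l+1}$. Hence
$$A_{l+1}\le A_l+\eta_l(1+\|m\|^2).$$

**Combining the levels.** The splitting levels contribute a total factor of at most $e$. Thus
$$\|m\|^2\le e\Big(\frac1{\gamma_n}+(1+\|m\|^2)\sum_{l\ge n}\eta_l\Big).$$
The sum tends to zero as $n\to\infty$, and $\gamma_n\le1$. It follows that $\|m\|^2\le3/\gamma_n$ for large $n$. ∎

*Proof of Theorem 4.3, part 1.* Condition (2) excludes atoms, so $K$ is almost surely invertible. We verify the conditions of Theorem 5.1 with $M=I$ and $\kappa_n=\gamma_n$. Condition (C3) is then trivial.

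Let $\Phi_n$ be the direct sum of the feature maps of $\nu_lk_l$ for $l<n$. For $v=K\alpha$, put $\vartheta(v)=\sum_i\alpha_i\Phi_n(x_i)$.

**Condition (C2).** Lemma A.5 gives
$$\gamma_n\|\vartheta(v)\|^2+\gamma_n^2\|P\alpha\|^2\le3\|v\|^2.\tag{13}$$
This proves the first requirement.

By (2) and dominated convergence, $\int\min\{1,n\mu(B(x,r_n))\}\,d\mu(x)\to0$. Hence both $\mu(\bigcup_iB(x_i,r_n))$ and the fraction of non-isolated inputs are $o_P(1)$. The function $\mathcal Iv-f^v$ vanishes outside these balls, which proves the second requirement.

At an isolated input, $f^v(x_i)=v_i-\gamma_n\alpha_i$. By (13), $\rho_n(f^v)\le(1+\sqrt3)\|v\|_M+o_P(1)$, which is the third requirement.

**Condition (C1).** Take $\mathcal C_n=[-\log n,\log n]^d$, with a regular grid of at most $\sqrt n$ points and mesh $O(n^{-1/(2d)}\log n)$. Let $V_n$ be the span of their features, keeping only the components with $l<J(n)$. For $x\in\mathcal C_n$,
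$$\operatorname{dist}(\Phi_n(x),V_n)^2\le Cn^{-1/(2d)}\log^2n+\gamma_{J(n)}-\gamma_n=:b_n\gamma_n.$$
Lemma A.4 gives $\gamma_n\sim\gamma_{J(n)}\ge1/\log n$, so $b_n\to0$.

The second-moment operator of $1_{\mathcal C_n}P_{V_n^\perp}\Phi_n$ has trace at most $b_n\gamma_n$. Form $U_n$ by adding its top $\lceil n\sqrt{b_n}\rceil$ eigenvectors to $V_n$. Then $\dim U_n=o(n)$, and the remaining operator has norm at most $\sqrt{b_n}\,\gamma_n/n$. This proves (C1), and Theorem 5.1 applies. ∎

*Proof of Theorem 4.3, part 2.* For an integer $j$, let $\mathcal G_j$ be the set of probability measures on $[0,1]^d$ such that
$$\phi_N(\kappa)-\phi_{2N}(\kappa)>0.1\qquad\text{for some }N\ge j\text{ and }\kappa>0.$$
Each $\phi_N(\kappa)$ is the integral of a continuous function against $\mu^{\otimes N}$. Thus $\mathcal G_j$ is weakly open.

Suppose $\mu$ is uniform on $N\ge j$ distinct points. By strict positive definiteness, the rank of a Gram matrix equals the number of distinct sampled points. Therefore
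$$\lim_{\kappa\to0}\phi_N(\kappa)=1-(1-1/N)^N\ge1-1/e,\qquad \phi_{2N}(\kappa)\le1/2.$$
Such measures belong to $\mathcal G_j$, and they are weakly dense.

The non-atomic measures also form a dense $G_\delta$. By Baire's theorem, so does their intersection with all the $\mathcal G_j$. For $\mu$ in this intersection, Lemma 5.1, (4) and Lemma A.1 give, for infinitely many $N$,
$$\frac{c_0}{10}<\sum_{n=N}^{2N-1}\frac{\mathbb ER(f_\infty)}n\le\max_{N\le n<2N}\mathbb ER(f_\infty).$$
Hence $\limsup_n\mathbb ER(f_\infty)\ge c_0/10$. ∎
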